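\documentclass[a4paper,11pt,oneside]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\ST}{ST}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\STSolve}{STSolve}
\DeclareMathOperator{\Expand}{Expand}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bbf}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}

\newtheorem{theorem}{Theorem}
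\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Quasi-optimality of a sparse and low-rank Galerkin method]{Quasi-optimality of an adaptive sparse and low-rank Galerkin method: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bachmayr and Yang proved bounds on the discretization sizes and ranks generated by an adaptive Galerkin method for uniformly elliptic problems with affine parameters, $J$ of which are separated in a hierarchical tensor format. We give a short, self-contained proof for the same method, under the same conditions on its parameters, on the sparsity of the solution and on the singular values of the Galerkin solutions. Discretization sizes are controlled by the Cauchy--Schwarz inequality applied to a single tensor mode, and ranks by one invariant of the soft-thresholded iteration. In terms of the computed residual bound, the rank estimates carry the factor $(J+1)^2$ if the singular values have exponential-type decay or decay like $n^{-1/p}$ with $p<1$. For $1\le p<2$ there is an additional power of $J+1$. It is absent from the original statement, but smaller than the one resulting from the original proof.

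\medskip
\noindent\emph{Keywords.} parametric elliptic PDEs, adaptive Galerkin methods, hierarchical tensors, soft thresholding

\smallskip
\noindent\emph{Mathematics Subject Classification.} 41A46, 41A63, 65J10, 65N12, 65N15
\end{abstract}

\maketitle

\section{Introduction}

Solutions of diffusion problems with many parameters can be compressed by sparse polynomial expansions or by low-rank tensor decompositions. In either case, an adaptive solver should not use many more degrees of freedom than the solution requires. We are concerned with guarantees of this kind for the problem
\begin{equation}\label{eq:pde}
 -\nabla\cdot(a\nabla u)=f\ \text{ in } D,\qquad u=0\ \text{ on }\partial D,\qquad a(x,y)=\bar a(x)+\sum_{j\ge1}y_ja_j(x).
\end{equation}
Here $D$ is a bounded domain, $f\in L_2(D)$, the $y_j$ are independent and uniformly distributed on $[-1,1]$, and $\bar a,a_j\in L_\infty(D)$ satisfy $\operatorname{ess\,inf}_D(\bar a-\sum_j|a_j|)>0$.

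Bachmayr and Yang \cite{BY} combine the two formats. Each of $y_1,\dots,y_J$ is given its own tensor mode, while $x$ and all other parameters share a mode, numbered $0$, in which a sparse expansion is used. Their solver alternates between enlarging a product index set and solving the Galerkin system by a soft-thresholded Richardson iteration. Their main result \cite[Thm.~9]{BY} bounds the sum of the mode sizes, provided that the solution is sparse in each mode. It also bounds the ranks of the iterates, provided that the singular values of the Galerkin solutions decay.

We prove this result by two short arguments.
\begin{enumerate}[(i)]
\item The refinement is compared with one set, which is finite in mode $0$ and unrestricted in the other modes. The Cauchy--Schwarz inequality shows that this set captures a bulk of the residual.
\item For a suitable reference rank $r$, the error of the inner iteration never exceeds a fixed multiple of $J\sqrt r$ times the current threshold. This invariant yields both termination and the rank bounds.
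\end{enumerate}
The only results quoted in the proof are two textbook facts about singular values.

\subsection{Scope of the result}

Theorem~\ref{thm:main} has the hypotheses of \cite[Thm.~9]{BY} and concerns the same algorithm. We obtain the bound on the mode sizes with a constant independent of $J$. We obtain the rank bounds as stated in \cite{BY} for exponential-type decay, and for decay $n^{-1/p}$ with $p<1$.

For $1\le p<2$, the stated rank bound is obtained for each fixed $J$, but our constant contains a factor of at most $(J+1)^{1/(2s)}$, where $s=\frac1p-\frac12$. The argument in \cite{BY} produces the larger factor $(J+1)^{1/s}$ at this point, although its statement displays none. Remark~\ref{rem:J} explains this. Remark~\ref{rem:example} shows that for $s<\frac14$, the decay hypothesis alone cannot eliminate such a factor.

\subsection{Relation to existing works}

The proof in \cite{BY} compares the refined index set with two optimal product sets, balances approximation errors over all modes, and adapts the argument of Gantumur, Harbrecht and Stevenson \cite[Lemma~2.1]{GHS}, which uses an auxiliary Galerkin solution. Lemma~\ref{lem:growth} replaces these steps. We retain the comparison principle of \cite{GHS}, and the observation from \cite{BY} that each of the modes $1,\dots,J$ gains at most one index per step. For the difficulties that arise without this property, see \cite{AU}. The error reduction in Lemma~\ref{lem:conv} is proved in the standard way, following \cite{CDD,Stevenson}.

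For the ranks, \cite{BY} quotes the theorem of Bachmayr and Schneider \cite[Thm.~5.1]{BS}. Their analysis introduces a fixed point for each threshold and establishes a convergence rate for the inner iteration. We need neither. We do take from \cite{BS} the statement of Lemma~\ref{lem:basic}, the idea that the test for lowering the threshold bounds the iteration error by the thresholding error, and the counting of singular values above the threshold, which goes back to \cite{CDD}. Related rank estimates for time integration are given in \cite{BDS,BJSV}, with attention to dimension-dependent factors in \cite{BJSV}.

The splitting of singular values in Lemma~\ref{lem:st} is modeled on error bounds in sparse and low-rank recovery \cite{CRT,KLT}. Keeping the error proportional to $\sqrt r$ times a decreasing threshold is familiar from homotopy methods for such problems \cite{XZ,EF}.

\subsection{Outline}

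Section~\ref{sec:format} fixes the setting. Section~\ref{sec:solver} treats the inner solver. In Section~\ref{sec:adaptive}, we analyze the refinement and prove the main theorem.

\section{The sparse and low-rank format}\label{sec:format}

\subsection{Basis expansion}

Expand $u$ in a Riesz basis of $H^1_0(D)$ and in orthonormal product Legendre polynomials. Let the countable set $\cG_0$ collect the spatial index and the degrees in $y_{J+1},y_{J+2},\dots$, and let $\cG_j=\N_0$ index the degree in $y_j$ for $1\le j\le J$. The weak form of \eqref{eq:pde} becomes
\[
 \bA\bu=\bbf\quad\text{in }\ell_2(\cG),\qquad \cG=\cG_0\times\dots\times\cG_J ,
\]
where $\bA$ is self-adjoint with spectrum in an interval $[\gamma,\Gamma]\subset(0,\infty)$. Since $f$ does not depend on $y$, the sequence $\bbf$ is supported on degree zero in the modes $1,\dots,J$. By the three-term recurrence, $\bA$ changes each of these degrees by at most one. Nothing else about \eqref{eq:pde} will be used.

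We write $\norm{\cdot}$ for $\ell_2$-norms and the induced operator norms, $\norm{\bv}_\bA^2=\langle\bA\bv,\bv\rangle$, and $\kappa=\norm{\bA}\norm{\bA^{-1}}\le\Gamma/\gamma$. The operator $\bR_\Lambda$ sets all entries outside $\Lambda$ to zero. With $\bA_\Lambda=\bR_\Lambda\bA\bR_\Lambda$ and $\bbf_\Lambda=\bR_\Lambda\bbf$, the Galerkin solution $\bu_\Lambda$ is supported in $\Lambda$ and satisfies $\bA_\Lambda\bu_\Lambda=\bbf_\Lambda$. On sequences $\bw$ supported in $\Lambda$, the operator $\bA_\Lambda$ inherits the spectral bounds of $\bA$. In particular,
\begin{equation}\label{eq:norms}
 \norm{\bA}^{-1}\norm{\bA_\Lambda\bw}^2\le\norm{\bw}_\bA^2\le\norm{\bA^{-1}}\norm{\bA_\Lambda\bw}^2 .
\end{equation}

Sparsity is measured by the \emph{contractions} of \cite{BD}. For $\lambda\in\cG_j$, let $\pi^{(j)}_\lambda(\bv)$ be the norm of the slice of $\bv$ with index $\lambda$ in mode $j$. For $s>0$, set
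\[
 \norm{\pi^{(j)}(\bv)}_{\cA^s}=\sup_{N\in\N_0}(N+1)^s\min_{\#S\le N}\norm{\pi^{(j)}(\bv)-\bR_S\pi^{(j)}(\bv)} .
\]
We write $\pi^{(j)}(\bv)\in\cA^s$ if this is finite. The term $N=0$ gives $\norm{\bv}\le\norm{\pi^{(j)}(\bv)}_{\cA^s}$.

\subsection{Hierarchical tensors}

A binary dimension tree \cite{HK} on $\{0,\dots,J\}$ defines $E=2J-1$ bipartitions of the modes, numbered $t=1,\dots,E$. For any $t$ and $t'$, one side of $t$ is contained in one side of $t'$. The matricization $\cM_t(\bv)$ has the modes on one side of $t$ as row indices and the others as column indices. We denote its rank by $\rank_t(\bv)$, and its nonincreasing singular values, extended by zeros, by $\sigma_t(\bv)=(\sigma_{t,n}(\bv))_{n\ge1}$.

We use two facts about finite matrices. First, multiplication from either side by a matrix of norm at most one increases no singular value \cite[Ch.~3]{HJ}. Second, von Neumann's trace inequality \cite{Mirsky} states that
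\begin{equation}\label{eq:vN}
 \langle\bv,\bw\rangle\le\langle\sigma_t(\bv),\sigma_t(\bw)\rangle .
\end{equation}
Expanding the squares, we deduce from it that
\begin{equation}\label{eq:mirsky}
 \norm{\sigma_t(\bv)-\sigma_t(\bw)}\le\norm{\bv-\bw}.
\end{equation}

\section{Ranks in the soft-thresholding solver}\label{sec:solver}

In this section, all tensors are supported in a fixed finite product set $\Lambda\subset\cG$.

\subsection{Soft thresholding and its error}

For $\tau>0$, let $\ST_{t,\tau}$ replace each singular value $\sigma$ of $\cM_t(\cdot)$ by $(\sigma-\tau)_+$, and set $\ST_\tau=\ST_{E,\tau}\circ\dots\circ\ST_{1,\tau}$. If $\bz^+=\ST_{t,\tau}(\bz)$ and $\bh=\bz-\bz^+$, then $\cM_t(\bh)$ and $\cM_t(\bz^+)$ both have the singular vectors of $\cM_t(\bz)$. Hence
\begin{equation}\label{eq:aligned}
 \sigma_{t,n}(\bh)=\min\{\sigma_{t,n}(\bz),\tau\},\qquad
 \langle\bh,\bz^+\rangle=\langle\sigma_t(\bh),\sigma_t(\bz^+)\rangle=\tau\norm{\sigma_t(\bz^+)}_{\ell_1}.
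\end{equation}
The next lemma is \cite[Prop.~3.2, Lemma~3.3]{BS}. We include a proof.

\begin{lemma}\label{lem:basic}
The map $\ST_{t,\tau}$ is non-expansive, and $\sigma_{t',n}(\ST_{t,\tau}(\bz))\le\sigma_{t',n}(\bz)$ for all $t'$ and $n$.
\end{lemma}

\begin{proof}
Split $\bz=\bz^++\bh$ and $\tilde\bz=\tilde\bz^++\tilde\bh$ as above. By \eqref{eq:vN} and \eqref{eq:aligned},
$\langle\tilde\bh,\bz^+\rangle\le\tau\norm{\sigma_t(\bz^+)}_{\ell_1}=\langle\bh,\bz^+\rangle$.
Adding the same inequality with the roles exchanged gives $\langle\bh-\tilde\bh,\bz^+-\tilde\bz^+\rangle\ge0$, so $\norm{\bz^+-\tilde\bz^+}\le\norm{\bz-\tilde\bz}$.

By the singular value decomposition, $\cM_t(\bz^+)=Q\cM_t(\bz)=\cM_t(\bz)Q'$ with $\norm{Q},\norm{Q'}\le1$. Thus $\bz^+$ is obtained by applying a matrix of norm at most one to the modes on whichever side of $t$ we choose. Choose a side contained in a side of $t'$. Then $\cM_{t'}(\bz)$ is multiplied from the left or right by a matrix of norm at most one.
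\end{proof}

\begin{lemma}\label{lem:st}
Let $\bv$, $r\in\N$ and $\tau>0$ satisfy
\begin{equation}\label{eq:tail}
 \sum_{n>r}\sigma_{t,n}(\bv)\min\{\sigma_{t,n}(\bv),\tau\}\le Er\tau^2,\qquad t=1,\dots,E,
\end{equation}
and put $b=E\sqrt r\,\tau$. Then, for every $\bz$,
\[
 \norm{\bv-\ST_\tau(\bv)}\le3b,\qquad \max_t\rank_t(\ST_\tau(\bz))\le r+\tau^{-2}\bigl(b+\norm{\bz-\bv}\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Let $\bv_0=\bv$, $\bv_t=\ST_{t,\tau}(\bv_{t-1})$, $\bh_t=\bv_{t-1}-\bv_t$ and $\Delta=\max_t\norm{\bv-\bv_t}$. By Lemma~\ref{lem:basic}, $\sigma_{t,n}(\bh_t)\le\min\{\sigma_{t,n}(\bv),\tau\}$. From \eqref{eq:vN} and \eqref{eq:aligned} we obtain
\[
 \langle\bh_t,\bv-\bv_t\rangle\le\sum_n\sigma_{t,n}(\bh_t)\bigl(\sigma_{t,n}(\bv)-\sigma_{t,n}(\bv_t)\bigr)\le\tau\sqrt r\,\Delta+Er\tau^2=\frac{b\Delta+b^2}{E}.
\]
Here the terms $n\le r$ are bounded by Cauchy--Schwarz and \eqref{eq:mirsky}, and the others by \eqref{eq:tail}. Since
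\[
 \norm{\bv-\bv_t}^2-\norm{\bv-\bv_{t-1}}^2=2\langle\bh_t,\bv-\bv_t\rangle-\norm{\bh_t}^2,
\]
summation up to the index attaining $\Delta$ gives $\Delta^2\le2b\Delta+2b^2$. Hence $\Delta\le3b$.

Lemma~\ref{lem:basic} also gives $\sigma_{t,n}(\ST_\tau(\bz))\le(\sigma_{t,n}(\bz)-\tau)_+$. Suppose that $R=\rank_t(\ST_\tau(\bz))>r$. For $r<n\le R$ we then have $\sigma_{t,n}(\bz)>\tau$, and therefore
\[
 \tau\le\min\{\sigma_{t,n}(\bv),\tau\}+|\sigma_{t,n}(\bz)-\sigma_{t,n}(\bv)| .
\]
Taking $\ell_2$-norms over these $n$ and using \eqref{eq:tail} and \eqref{eq:mirsky} gives $\tau\sqrt{R-r}\le b+\norm{\bz-\bv}$.
\end{proof}

\subsection{Application to Galerkin systems}

Let $\omega=2/(\Gamma+\gamma)$ and $\rho=(\Gamma-\gamma)/(\Gamma+\gamma)$, so that $\norm{\bR_\Lambda-\omega\bA_\Lambda}\le\rho$ and $\omega\gamma=1-\rho$. Algorithm~\ref{alg:st} is the solver of \cite{BS}, as used in \cite[Alg.~1]{BY}.

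\begin{algorithm}[ht]
\caption{$\STSolve(\Lambda,\varepsilon)$, with parameters $\theta,\nu\in(0,1)$ and $\tau_0\ge\omega\norm{\bbf}/E$}\label{alg:st}
\begin{algorithmic}[1]
\State $\bw_0:=0$, $\bs_0:=-\bbf_\Lambda$, $i:=0$
\While{$\norm{\bs_i}>\varepsilon$}
 \State $\bw_{i+1}:=\ST_{\tau_i}(\bw_i-\omega\bs_i)$, \quad $\bs_{i+1}:=\bA_\Lambda\bw_{i+1}-\bbf_\Lambda$
 \State\label{line:test} $\tau_{i+1}:=\theta\tau_i$ if $\Gamma\rho\norm{\bw_{i+1}-\bw_i}\le(1-\rho)\nu\norm{\bs_{i+1}}$, and $\tau_{i+1}:=\tau_i$ otherwise
 \State $i:=i+1$
\EndWhile
\State \textbf{return} $\bw_i$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:solver}
Algorithm~\ref{alg:st} terminates for every $\varepsilon>0$. Let $L=3/(\theta(1-\rho)(1-\nu))$. If $r\in\N$ and $q\in[1,2]$ satisfy
\begin{equation}\label{eq:ref}
 E^{1-\frac1q}\,r^{\frac12-\frac1q}\max_t\Bigl(\sum_{n>r}\sigma_{t,n}(\bu_\Lambda)^q\Bigr)^{\frac1q}\le\frac{\varepsilon}{\Gamma L},
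\end{equation}
then all iterates satisfy $\max_t\rank_t(\bw_i)\le(L+2)^2E^2r$.
\end{prop}

\begin{proof}
Assume \eqref{eq:ref}, and put $e_i=\norm{\bw_i-\bu_\Lambda}$ and $b_i=E\sqrt r\,\tau_i$. We show by induction that
\begin{equation}\label{eq:invariant}
 e_i\le Lb_i .
\end{equation}
To start, $e_0\le\norm{\bbf}/\gamma\le E\tau_0/(1-\rho)\le Lb_0$. Suppose that \eqref{eq:invariant} holds for $i$ and that the loop continues. Then
\begin{equation}\label{eq:lower}
 \varepsilon<\norm{\bs_i}\le\Gamma e_i\le\Gamma Lb_i .
\end{equation}
The left side of \eqref{eq:ref} is thus at most $b_i$, which means that $\sum_{n>r}\sigma_{t,n}(\bu_\Lambda)^q\le Er\tau_i^q$ for all $t$. Since $\sigma\min\{\sigma,\tau\}\le\sigma^q\tau^{2-q}$, condition \eqref{eq:tail} holds for $\bv=\bu_\Lambda$ and $\tau=\tau_i$. Moreover, $\bz=\bw_i-\omega\bs_i$ satisfies $\norm{\bz-\bu_\Lambda}\le\rho e_i\le Lb_i$. Lemmas~\ref{lem:basic} and~\ref{lem:st} now give
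\[
 e_{i+1}\le\rho e_i+3b_i,\qquad \max_t\rank_t(\bw_{i+1})\le r+(L+1)^2E^2r .
\]
The second inequality implies the rank bound. If the threshold is kept, the first gives $e_{i+1}\le(\rho L+3)b_i\le Lb_{i+1}$. If it is lowered, the test in line~\ref{line:test} and $\norm{\bs_{i+1}}\le\Gamma e_{i+1}$ give
\[
 \rho e_i\le\rho e_{i+1}+\rho\norm{\bw_{i+1}-\bw_i}\le\bigl(\rho+(1-\rho)\nu\bigr)e_{i+1}.
\]
Then $(1-\rho)(1-\nu)e_{i+1}\le3b_i$, that is, $e_{i+1}\le L\theta b_i=Lb_{i+1}$. This completes the induction.

As $\Lambda$ is finite, \eqref{eq:ref} holds for large $r$. By \eqref{eq:lower}, the threshold is therefore lowered only finitely often. If the loop did not end, it would eventually iterate one fixed contraction, so that $\norm{\bw_{i+1}-\bw_i}\to0$ while $\norm{\bs_{i+1}}>\varepsilon$. The test would then lower the threshold again, a contradiction.
\end{proof}

\section{The adaptive method and its optimality}\label{sec:adaptive}

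\subsection{Adaptive Galerkin iteration}

Algorithm~\ref{alg:adaptive} restates \cite[Alg.~2]{BY}. As there, its parameters satisfy
\begin{equation}\label{eq:param}
 0<\delta<\alpha<\kappa^{-\frac12},\qquad \mu:=\frac{\alpha+\delta}{1-\delta}<\kappa^{-\frac12},\qquad 0<\eta<\frac{(1-\delta)(\alpha-\delta)}{(1+\delta)\kappa}.
\end{equation}
Inclusions between product sets are understood factor by factor.

\begin{algorithm}[ht]
\caption{Adaptive solver with tolerance $\varepsilon>0$}\label{alg:adaptive}
\begin{algorithmic}[1]
\State $\bu_0:=0$, and $\Lambda^0_j:=\emptyset$ for $j=0,\dots,J$
\For{$k=0,1,2,\dots$}
 \State\label{line:res} find $\xi_k$, a finite product set $\tilde\Lambda^k\supseteq\Lambda^k$, and $\br_k$ supported in $\tilde\Lambda^k$ with
 \Statex \hspace{4em}$\norm{\br_k-(\bA\bu_k-\bbf)}\le\xi_k\le\delta\norm{\br_k}$
 \State $\varepsilon_k:=\norm{\br_k}+\xi_k$; if $\varepsilon_k\le\varepsilon$, set $K:=k$ and \textbf{return} $\bu_\varepsilon:=\bu_k$
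 \State $\Lambda^{k+1}:=\Expand(\br_k,\Lambda^k,\tilde\Lambda^k,\alpha)$
 \State $\bu_{k+1}:=\STSolve(\Lambda^{k+1},\eta\norm{\br_k})$
\EndFor
\end{algorithmic}
\end{algorithm}

Line~\ref{line:res} is realized in \cite{BY} by halving the tolerance $\xi_k$ of a given residual approximation routine until $\xi_k\le\delta\norm{\br_k}$. This process ends unless $\bu_k=\bu$. We use the inequality $\xi_k\le\delta\norm{\br_k}$ only for $k<K$. The halving may therefore also be stopped once $\varepsilon_k\le\varepsilon$, which covers that exceptional case.

For $j\ge1$, the factor $\Lambda^k_j$ has the form $\{0,\dots,n_j-1\}$, and one takes $\tilde\Lambda^k_j=\{0,\dots,n_j\}$. By the properties of $\bA$ and $\bbf$ in Section~\ref{sec:format}, no higher degree occurs in the exact residual. Thus
\begin{equation}\label{eq:one}
 \#(\tilde\Lambda^k_j\setminus\Lambda^k_j)=1,\qquad j=1,\dots,J .
\end{equation}

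The routine $\Expand(\br,\Lambda,\tilde\Lambda,\alpha)$ of \cite[Alg.~3]{BY} works as follows. Call $\lambda\in\tilde\Lambda_j\setminus\Lambda_j$ a \emph{new index} of mode $j$, with \emph{weight} $\pi^{(j)}_\lambda(\br)^2$.
\begin{enumerate}[(a)]
\item Select new indices from all modes by decreasing weight, until their total weight plus $\norm{\bR_\Lambda\br}^2$ is at least $\alpha^2\norm{\br}^2$. Add them to the factors of $\Lambda$. If the resulting product set $\bar\Lambda$ satisfies $\norm{\bR_{\bar\Lambda}\br}\ge\alpha\norm{\br}$, return it.
\item Otherwise, discard this selection and set $\bar\Lambda_j=\tilde\Lambda_j$ for $j\ge1$. Form $\bar\Lambda_0$ by adding new indices of mode $0$ to $\Lambda_0$ by decreasing weight, until $\norm{\bR_{\bar\Lambda_0}\pi^{(0)}(\br)}\ge\alpha\norm{\br}$. Return $\bar\Lambda$.
\end{enumerate}
In both cases, $\Lambda^k\subseteq\Lambda^{k+1}\subseteq\tilde\Lambda^k$ and $\norm{\bR_{\Lambda^{k+1}}\br_k}\ge\alpha\norm{\br_k}$.

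Write $\bg_k=\bA\bu_k-\bbf$. Then $\norm{\bg_k}\le\varepsilon_k$ for all $k$. Since \eqref{eq:param} implies $\delta<\frac13$, we have
\begin{equation}\label{eq:equiv}
 (1-\delta)\norm{\br_k}\le\norm{\bg_k}\le\varepsilon_k\le(1+\delta)\norm{\br_k}\le2\norm{\bg_k},\qquad k<K,
\end{equation}
where for the moment $K=\infty$ is allowed.

\begin{lemma}\label{lem:conv}
There is a $\hat\rho\in(0,1)$, depending only on $\kappa,\alpha,\delta,\eta$, such that
\[
 \varepsilon<\varepsilon_l\le2\sqrt\kappa\,\hat\rho^{\,l-k}\norm{\bg_k},\qquad 0\le k\le l<K .
\]
\end{lemma}

\begin{proof}
Let $k<K$ and $\bv=\bu_{\Lambda^{k+1}}$. Then
\[
 \norm{\bA_{\Lambda^{k+1}}(\bu_k-\bv)}=\norm{\bR_{\Lambda^{k+1}}\bg_k}\ge(\alpha-\delta)\norm{\br_k},\qquad
 \norm{\bA_{\Lambda^{k+1}}(\bu_{k+1}-\bv)}\le\eta\norm{\br_k}.
\]
By Galerkin orthogonality and \eqref{eq:norms},
\[
 \norm{\bu-\bu_k}_\bA^2-\norm{\bu-\bu_{k+1}}_\bA^2=\norm{\bv-\bu_k}_\bA^2-\norm{\bv-\bu_{k+1}}_\bA^2\ge\frac{(\alpha-\delta)^2-\kappa\eta^2}{\norm{\bA}}\norm{\br_k}^2 .
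\]
The numerator is positive by \eqref{eq:param}. Also $\norm{\bu-\bu_k}_\bA^2\le\norm{\bA^{-1}}(1+\delta)^2\norm{\br_k}^2$. Hence
\[
 \norm{\bu-\bu_{k+1}}_\bA\le\hat\rho\norm{\bu-\bu_k}_\bA,\qquad \hat\rho^2=1-\frac{(\alpha-\delta)^2-\kappa\eta^2}{\kappa(1+\delta)^2}.
\]
With \eqref{eq:norms} for $\Lambda=\cG$, this gives $\norm{\bg_l}\le\sqrt\kappa\,\hat\rho^{\,l-k}\norm{\bg_k}$. Now apply \eqref{eq:equiv}.
\end{proof}

\subsection{Growth of the discretizations}

Set $\zeta=(1-\delta)\kappa^{-1/2}-\alpha-\delta$. This number is positive because $\mu<\kappa^{-1/2}$.

\begin{lemma}\label{lem:growth}
Let $\pi^{(0)}(\bu)\in\cA^{s_1}$ and $k<K$. Then
\[
 \sum_{j=0}^J\#(\Lambda^{k+1}_j\setminus\Lambda^k_j)\le N+J,\qquad
 N=\biggl\lceil\biggl(\frac{2\Gamma\norm{\pi^{(0)}(\bu)}_{\cA^{s_1}}}{\zeta\varepsilon_k}\biggr)^{1/s_1}\biggr\rceil .
\]
\end{lemma}

\begin{proof}
Let $S\subset\cG_0$ index the $N$ largest entries of $\pi^{(0)}(\bu)$, and let $\bP$ be the restriction to $(\Lambda^k_0\cup S)\times\N_0^J$. Put $\be=\bu_k-\bu$, which is nonzero by \eqref{eq:equiv}. Since $\bP\bu_k=\bu_k$,
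\[
 \Gamma\norm{(\bI-\bP)\be}=\Gamma\norm{(\bI-\bP)\bu}\le\Gamma N^{-s_1}\norm{\pi^{(0)}(\bu)}_{\cA^{s_1}}\le\tfrac12\zeta\varepsilon_k\le\zeta\norm{\br_k}.
\]
As $\bg_k=\bA\be$, we have $\norm{\bg_k}^2\le\norm{\bA}\norm{\be}_\bA^2$, $\norm{\be}^2\le\norm{\bA^{-1}}\norm{\be}_\bA^2$ and $\norm{\bg_k}\le\Gamma\norm{\be}$. Therefore
\[
 \kappa^{-\frac12}\norm{\bg_k}\norm{\be}\le\norm{\be}_\bA^2=\langle\bP\bg_k,\be\rangle+\langle\bg_k,(\bI-\bP)\be\rangle\le\bigl(\norm{\bP\bg_k}+\zeta\norm{\br_k}\bigr)\norm{\be}.
\]
By \eqref{eq:equiv} and the definition of $\zeta$, it follows that $\norm{\bP\bg_k}\ge(\alpha+\delta)\norm{\br_k}$. Hence
\[
 \norm{\bR_{\Lambda^k_0\cup S}\,\pi^{(0)}(\br_k)}=\norm{\bP\br_k}\ge\alpha\norm{\br_k}.
\]
So the new indices in $S$ suffice for the criterion in (b). By \eqref{eq:one}, step (b) thus adds at most $N+J$ indices. For step (a), note that every nonzero entry of $\bP\br_k$ outside $\Lambda^k$ lies in the slice of a new index in $S$, or of one of the $J$ new indices of the other modes. The total weight of these at most $N+J$ indices plus $\norm{\bR_{\Lambda^k}\br_k}^2$ is therefore at least $\norm{\bP\br_k}^2\ge\alpha^2\norm{\br_k}^2$. Thus step (a) selects at most $N+J$ indices as well.
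\end{proof}

\subsection{Complexity}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:param}. Algorithm~\ref{alg:adaptive} stops after $K\lesssim1+\ln_+(\norm{\bbf}/\varepsilon)$ refinements, and its output is supported in $\Lambda^K$ and satisfies $\norm{\bA\bu_\varepsilon-\bbf}\le\varepsilon$. If $\pi^{(0)}(\bu)\in\cA^{s_1}$ and $\pi^{(j)}(\bu)\in\cA^{s_2}$ for $j=1,\dots,J$, then
\begin{equation}\label{eq:support}
 \sum_{j=0}^J\#\Lambda^K_j\lesssim\varepsilon^{-\frac1{s_1}}\norm{\pi^{(0)}(\bu)}_{\cA^{s_1}}^{\frac1{s_1}}+\varepsilon^{-\frac1{s_2}}\sum_{j=1}^J\norm{\pi^{(j)}(\bu)}_{\cA^{s_2}}^{\frac1{s_2}} .
\end{equation}
For each $k\le K$, we have $\norm{\bu-\bu_k}\le\varepsilon_k/\gamma$ and the following rank bounds.
\begin{enumerate}[{\rm(i)}]
\item If $\sigma_{t,n}(\bu_{\Lambda^k})\le Mn^{-1/p}$ for all $t,n$, where $0<p<2$, then
\[
 \max_t\rank_t(\bu_k)\lesssim(J+1)^2M^{\frac1s}(\varepsilon_k/\chi)^{-\frac1s},\qquad s=\tfrac1p-\tfrac12 .
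\]
Here $\chi=1$ if $p<1$. If $p\ge1$, then $\chi=(J+1)^{1-1/q}\le\sqrt{J+1}$ for any fixed $q\in(p,2]$.
\item If $\sigma_{t,n}(\bu_{\Lambda^k})\le Ce^{-cn^\beta}$ for all $t,n$, where $C,c,\beta>0$, then
\[
 \max_t\rank_t(\bu_k)\lesssim(J+1)^2\bigl(1+|\ln\varepsilon_k|\bigr)^{\frac1\beta}.
\]
\end{enumerate}
The constants in the bound on $K$ and in \eqref{eq:support} depend only on $\Gamma,\kappa,\alpha,\delta,\eta,s_1,s_2$. Those in {\rm(i)} and {\rm(ii)} depend only on $\gamma,\Gamma,\theta,\nu,\eta$, and on $p,q$ or $C,c,\beta$, respectively.
\end{theorem}

\begin{proof}
Each call of $\STSolve$ terminates by Proposition~\ref{prop:solver}. Lemma~\ref{lem:conv} with $k=0$ and $\norm{\bg_0}=\norm{\bbf}$ gives the bound on $K$. The residual and error bounds follow from $\gamma\norm{\bu-\bu_k}\le\norm{\bg_k}\le\varepsilon_k$. Since $\bu_0=0$ and $\Lambda^0$ has empty factors, we may now assume $K\ge1$.

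Lemma~\ref{lem:conv} with $l=K-1$ gives $\varepsilon_k^{-1}\le2\sqrt\kappa\,\hat\rho^{\,K-1-k}\varepsilon^{-1}$ for $k<K$. Summing the bound of Lemma~\ref{lem:growth} as a geometric series, we obtain
\begin{equation}\label{eq:support2}
 \sum_{j=0}^J\#\Lambda^K_j\lesssim\varepsilon^{-\frac1{s_1}}\norm{\pi^{(0)}(\bu)}_{\cA^{s_1}}^{\frac1{s_1}}+JK .
\end{equation}
Lemma~\ref{lem:conv} also gives $\varepsilon<2\sqrt\kappa\,\hat\rho^{\,K-1}\Gamma\norm{\bu}$, so that $K\lesssim\hat\rho^{-(K-1)/s_2}\lesssim(\norm{\bu}/\varepsilon)^{1/s_2}$. As $\norm{\bu}\le\norm{\pi^{(j)}(\bu)}_{\cA^{s_2}}$ for each $j$, this proves \eqref{eq:support}.

Let $1\le k\le K$. We have $\varepsilon_k\le2\sqrt\kappa\,\varepsilon_{k-1}$, by Lemma~\ref{lem:conv} if $k<K$ and by the stopping rule if $k=K$. Thus $\bu_k$ is computed with tolerance $\eta\norm{\br_{k-1}}\ge\eta\varepsilon_k/(4\sqrt\kappa)$. By Proposition~\ref{prop:solver}, its ranks are $\lesssim(J+1)^2r$ for every $r$ such that the left side of \eqref{eq:ref}, with $\Lambda=\Lambda^k$, is at most $\eta\varepsilon_k/(4\sqrt\kappa\,\Gamma L)$.

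In case (i), take $q=1$ if $p<1$. As $q>p$, that left side is at most $(q/p-1)^{-1/q}E^{1-1/q}Mr^{-s}$. We can thus choose $r\lesssim1+(\chi M/\varepsilon_k)^{1/s}$. The summand $1$ can be dropped: if $\bu_k\ne0$, then $\STSolve$ has performed a step, and so
\[
 \varepsilon_k\lesssim\eta\norm{\br_{k-1}}<\norm{\bbf_{\Lambda^k}}\le\Gamma\norm{\bu_{\Lambda^k}}\lesssim M .
\]
In case (ii), take $q=1$. The left side of \eqref{eq:ref} is at most $C\sum_{n>r}e^{-cn^\beta}\lesssim e^{-cr^\beta/2}$, and we can choose $r\lesssim(1+|\ln\varepsilon_k|)^{1/\beta}$.
\end{proof}

\begin{remark}
The constant in \eqref{eq:support} does not depend on $J$, whereas the proof in \cite{BY} gives factors $(J+1)^{1/s_1}$ and $(J+1)^{1/s_2}$. The stronger estimate \eqref{eq:support2} needs no assumption on $\pi^{(j)}(\bu)$ for $j\ge1$.
\end{remark}

\begin{remark}\label{rem:J}
In \cite[Thm.~9]{BY}, case (i) is stated as the pair of estimates
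\begin{equation}\label{eq:pair}
 \norm{\bu-\bu_k}\lesssim(J+1)\epsilon,\qquad \max_t\rank_t(\bu_k)\lesssim(J+1)^2M^{\frac1s}\epsilon^{-\frac1s}
\end{equation}
with $\epsilon=\varepsilon_k$. This pair is transferred from the result on the inner solver \cite[Thm.~1]{BY}, where the \emph{residual} is bounded by a multiple of $(J+1)\epsilon$. Since that solver stops at a residual tolerance proportional to $\eta\varepsilon_k$, the transfer yields \eqref{eq:pair} with $\epsilon=\varepsilon_k/(J+1)$, and with constants depending on $\eta$.

Theorem~\ref{thm:main} gives \eqref{eq:pair} for all $p\in(0,2)$ and every $\epsilon$ between $\varepsilon_k/(J+1)$ and $\varepsilon_k/\chi$. It thus contains the estimate derived in \cite{BY}, and it reaches $\epsilon=\varepsilon_k$ if $p<1$. For $1\le p<2$, we do not prove \eqref{eq:pair} with $\epsilon=\varepsilon_k$ and a constant independent of $J$.
\end{remark}

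\begin{remark}\label{rem:example}
For $s<\frac14$, the hypothesis in (i) does not even ensure that approximations of accuracy $\varepsilon$ and ranks $\lesssim(J+1)^2M^{1/s}\varepsilon^{-1/s}$ exist, uniformly in $J$. Take the linear tree of \cite{BY}, whose nodes below the root are the singletons and the sets $\{j,\dots,J\}$, $j\ge1$. Let $J=2m$ and $N=\lceil m^{1/(2s)}\rceil$. Let $\be_{i,n}$ be the unit tensor with index $n$ in modes $2i-1$ and $2i$, a fixed index in mode $0$, and index $0$ elsewhere. Set
\[
 \bA=\bI,\qquad \bu=\bbf=(mN)^{-1/2}\sum_{i=1}^m\sum_{n=1}^N\be_{i,n},\qquad\text{so that }\norm{\bu}=1 .
\]
Each bipartition splits at most one pair $\{2i-1,2i\}$, and the other pairs together contribute a matrix of rank at most two. Hence $\sigma_{t,n}(\bu)\le(mN)^{-1/2}$ for $n\ge3$, and $\sigma_{t,n}(\bu)=0$ for $n>N+2$. The hypothesis in (i) therefore holds with $M=6^{1/p}$ for $\bu$, and for all Galerkin solutions $\bR_\Lambda\bu$ on product sets.

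On the other hand, the $m$ pairs define $m$ disjoint blocks of entries, each a submatrix of a matricization, on which $\bu$ equals $(mN)^{-1/2}$ times the $N\times N$ identity. A tensor with all ranks at most $N/2$ has squared error at least $1/(2m)$ on each block. Accuracy $\varepsilon=\frac12$ thus requires a rank above $N/2\ge\frac12(J/2)^{1/(2s)}$, which outgrows $(J+1)^2$. This right-hand side depends on the parameters, so the example does not decide the question for \eqref{eq:pde} itself.
\end{remark}

\section{Conclusion}

The quasi-optimality of the method of \cite{BY} follows from a comparison in the sparse mode alone, together with the invariant \eqref{eq:invariant} of the inner solver. Like the original theorem, our result assumes decay of the singular values of the Galerkin solutions, and it does not bound the number of operations. We leave open whether the structure of \eqref{eq:pde} permits $\chi=1$ in Theorem~\ref{thm:main}(i) for $1\le p<2$.

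\end{document}
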